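# Online Peer Probing under User Choice: A Sharp Threshold for Model Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that competes for users sees only those who select it, and may try to learn about the others by training on its competitors' predictions. Narang, Dean, Ratliff and Fazel analyzed such probing when a median of the predictions is collected once. They asked what happens when learners keep querying peers that are themselves adapting. We answer this question for linear regression.

Suppose that no platform receives more than a fraction $1/r$ of the users at any covariate, and that the pseudo-label must tolerate $b$ outlying peers. If $b\le r$, the trimmed mean converges in every well-specified market where each learner would succeed alone. If $b>r$, there is one such market in which *every* rule tolerating $b$ outliers sends every learner's risk to infinity, almost surely and from every initialization. All peers there are honest and keep receiving fresh real data. In particular, online median probing is safe with four platforms and can diverge with five. We also give a necessary and sufficient condition for convergence that covers every symmetric, monotone, affine-equivariant rule, and a risk bound below the threshold that needs no accurate peer.

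## 1 Introduction

When users choose among competing services, each service trains on a selected part of the population. Narang et al. [1] showed that this can leave a learner with arbitrarily large population risk. Their remedy, MSGD with Probing (MSGD-P), adds training examples labeled by the median prediction of peer models.

Their analysis is offline, in that the peers are queried only at initialization. If all platforms keep training and keep querying one another, the pseudo-labels become part of a feedback loop. The authors of [1] leave open when this loop converges and whether it improves on offline probing. They suggest that it may produce a form of model collapse.

There are reasons to expect it to be safe. A median never leaves the range of its inputs, and fresh real data prevents collapse in several existing models of synthetic-data training. We show that neither safeguard suffices. The instability is caused by robustness to outliers, and its onset is determined by how concentrated users' choices are.

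**Our Contributions.**

1. **A Sharp Threshold.** Tolerating $b$ outliers is compatible with convergence exactly when $b\le r$, where $1/r$ bounds every platform's share at every covariate (Theorem 1). Above the threshold, one market defeats all robust rules, including discontinuous and history-dependent ones. This happens even when every learner starts at the optimum.

2. **An Exact Criterion for Each Rule.** For symmetric, monotone, affine-equivariant rules, a single inequality in $\mathbb R^m$ decides whether online probing converges for all features and probing weights (Theorem 2). It shows, for example, that the median of $m$ platforms can collapse once a fraction of about $2/\sqrt m$ of users choose by quality, even if the rest choose uniformly.

3. **Global Competence below the Threshold.** If $b<r$, then as the probing weight grows, every learner reaches risk at most $r/(r-b)$ times the optimum. This allows misspecification, arbitrary initial models and $b$ adversarial peers, and the factor is optimal (Theorem 3).

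## 2 Related Work

**Learning under User Choice.** Specialization among competing learners is studied in [3, 4]. Su and Dean [2] introduced the streaming dynamics (MSGD), and [1] added offline probing. The convergence results of [1, 2] use a potential function and assume bounded iterates. We make no boundedness assumption, and we show that it can fail online.

**Model Collapse.** Recursive training on synthetic data can degrade a model [5], while enough real data can stabilize it [6]. For interacting models, Wu, Zhou and Su [7] give a graph criterion under which no model collapses if all are reachable from a stable data source. Wei, Zhang and Zhang [8] give sufficient conditions for local stability. Both works pool synthetic samples from different models. In our setting every learner has its own real data, and collapse comes from combining predictions nonlinearly.

**Robust Aggregation.** Our notion of robustness is the validity condition of approximate agreement [9]. Medians and trimmed means are standard ways to aggregate gradients [10], and difficulties with non-affine gradient aggregation are studied in [11, 12].

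The closest result is due to Allouah et al. [13]. Under $(G,B)$-gradient dissimilarity, they prove that no algorithm tolerates an adversarial fraction $1/(2+B^2)$ of workers. With $m$ honest workers, $b$ adversaries and $B^2=m/r-1$, their necessary condition reads $b<r$. Theorem 3 is a counterpart of their bounds for learners that exchange only predictions, and its lower bound uses their indistinguishability argument. Theorems 1 and 2 involve no adversary, and each learner there has enough information to succeed alone.

**Techniques.** Projecting bootstrapped targets onto features is a familiar cause of divergence in reinforcement learning [14]. Our instability proofs use Chetaev's method of indefinite Lyapunov functions, with a noise argument in the spirit of Pemantle [15]. Lemma 1 follows from a classical inequality for order statistics [16].

## 3 Problem Setting

### 3.1 Users and Learners

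There are $m\ge2$ learners with linear models $x\mapsto x^\top\theta_i$. Users $(x,y)$ are drawn independently from a distribution $\mathcal P$ with bounded support. The population risk is $\mathcal R(\theta)=\mathbb E(y-x^\top\theta)^2$, with minimizer $\theta^\star$ and minimum $\epsilon$.

Let $\mathcal F_t$ be the history before round $t$. The user $(x_t,y_t)$ selects a learner $M_t$, in a way that may depend on the history. The *share vector* at $x$ is
$$q_i^t(x)=\Pr(M_t=i\mid\mathcal F_t,\ x_t=x).$$

In the selection rule of [1], a user follows an inherent preference $\pi$ with probability $\tau$ and otherwise picks the learner with the smallest loss. The rule of [2] replaces $\pi$ by a uniformly random learner.

**Definition 1 (Redundancy).** A market has *redundancy* $r\in[1,m]$ if $q_i^t(x)\le 1/r$ for all $i,t,x$. Every market has redundancy $1$.

**Definition 2 (Benign market).** A market is *benign* if $\mathbb E[y_t\mid\mathcal F_t,x_t,M_t]=x_t^\top\theta^\star$ and there is $\mu>0$ with $\mathbb E_x[q_i^t(x)xx^\top]\succeq\mu I$ for all $i,t$.

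Without probing, every learner in a benign market converges to $\theta^\star$ (Appendix A). Any failure in such a market is therefore caused by probing.

### 3.2 Online Probing

We run MSGD-P with current pseudo-labels and no ridge term. The probing weight is $p>0$. Throughout, $\eta_t=\eta t^{-\gamma}$ with $\eta>0$ and $\gamma\in(1/2,1)$.

**Algorithm 1 (Online MSGD-P).** For $t=1,2,\dots$:

1. A user $(x_t,y_t)$ arrives and selects $M_t$.
2. Each learner $i$ draws a fresh $\tilde x_i\sim\mathcal P_X$ and obtains the pseudo-label $y^t_{\rm agg}(\tilde x_i)$.
3. Each learner updates
$$\theta_i^{t+1}=\theta_i^t-\eta_t\Big[\mathbf 1\{M_t=i\}(x_t^\top\theta_i^t-y_t)x_t+p\big(\tilde x_i^\top\theta_i^t-y^t_{\rm agg}(\tilde x_i)\big)\tilde x_i\Big].$$

A *rule* is any $\mathcal F_t$-measurable choice of the function $y^t_{\rm agg}$, which all learners share.

**Definition 3 (Robust rule).** Let $m\ge2b+1$. A rule is *$b$-robust* if $y^t_{\rm agg}(x)$ lies within the range of every set of $m-b$ of the predictions $x^\top\theta_i^t$.

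Thus no $b$ peers can move the label outside the range of the others. The *$b$-trimmed mean*, which discards the $b$ largest and $b$ smallest values and averages the rest, is $b$-robust. The median of all $m$ predictions, used in [1], is the case $b=\lfloor(m-1)/2\rfloor$.

## 4 The Failure of Robust Probing

**Theorem 1.** *Let $b,r\ge1$ be integers, let $m\ge\max\{2b+1,r\}$, and let $p>0$.*

*(a) If $b\le r$, then in every benign market with redundancy $r$, Algorithm 1 with the $b$-trimmed mean satisfies $\theta_i^t\to\theta^\star$ almost surely for all $i$.*

*(b) If $b>r$, there is a benign market with redundancy $r$ and arbitrarily small $\epsilon>0$ such that, for every $b$-robust rule and every initialization,*
$$\min_i\mathcal R(\theta_i^t)\to\infty\quad\text{almost surely.}$$
*For $r=1$, it can be taken to follow the selection rule of [1] with $\tau=1$.*

The mechanism is easiest to see for $r=1$. Each coordinate is a topic whose users mostly go to one learner, its owner. Suppose all learners share a small positive error. Each owner partly corrects the error on its own topic, but it is outvoted, so the pseudo-label does not improve.

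Now consider a query that mixes the owner's topic with a second one. The pseudo-label pulls the owner toward the less accurate consensus. Its own coefficient is held in place by its users, so it overshoots on the second topic. All learners do this, and the common error grows. Such a query has two better-informed learners, which explains why discarding two outliers is dangerous while discarding one is safe.

The theorem also compares online with offline probing. Start every learner at $\theta^\star$ in the market of part (b). Offline pseudo-labels are then exact and all learners converge to $\theta^\star$, whereas online probing diverges almost surely. Appendix C shows that the failure persists for continuous densities and under ridge regularization, and gives a version for logistic loss.

## 5 When Does Online Probing Converge?

### 5.1 An Exact Criterion

Call a rule *regular* if $y^t_{\rm agg}(x)=\phi(x^\top\theta_1^t,\dots,x^\top\theta_m^t)$, where $\phi$ is symmetric, nondecreasing in each argument, and satisfies $\phi(av+c\mathbf 1)=a\phi(v)+c$ for all real $a,c$. Examples include the mean, the median, trimmed and winsorized means, and the Hodges–Lehmann estimator.

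We say that a rule *collapses* in a market if there are a nonempty open cone of initial errors $(\theta_i^1-\theta^\star)_i$ and a constant $C$ such that, from each point of the cone, $\min_i\mathcal R(\theta_i^t)\to\infty$ with probability at least $1-C\eta^2$. The cone contains initializations arbitrarily close to $\theta^\star$.

**Theorem 2.** *Let $\phi$ be regular and let $\mathcal Q$ be a nonempty permutation-invariant set of probability vectors. Consider the condition that, for some $k>0$,*
$$|m\phi(w)-k\,q^\top w|\le2\sqrt k\,\|w\|\qquad\text{for all }q\in\mathcal Q,\ w\perp\mathbf 1.\tag{S}$$

*(a) If (S) holds, then for every $p>0$ and every benign market with shares in $\mathcal Q$, all learners converge to $\theta^\star$ almost surely.*

*(b) If (S) fails, then for every sufficiently large $p$, the rule collapses in some noiseless benign market of dimension $m$ with shares in $\mathcal Q$.*

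Here $\phi(w)$ measures how far the rule is from the mean, and $q^\top w$ measures how far the shares are from uniform. Condition (S) holds if either term vanishes identically. Collapse therefore needs both nonlinear aggregation and uneven choice.

**Corollary 1.** *Fix $\tau\in(0,1]$.*

*(i) Under the selection rule of [1], the median converges in every benign market if $m\le4$. If $m\ge5$, then for every $p>0$ it collapses in some benign market.*

*(ii) Theorem 1(a) holds for real $r\ge b$. For real $r<b$ and every $p>0$, each regular $b$-robust rule collapses in some benign market with redundancy $r$.*

*(iii) Under the selection rule of [2], the $b$-trimmed mean converges for all $p$ in all benign markets if and only if*
$$1-\tau\le\frac{2}{1+\sqrt{b(m-1)/(m-b)}}.$$

For the median, the threshold in (iii) is asymptotic to $2/\sqrt m$. No user in that model has an inherent preference. The uneven shares come entirely from users who pick the best model.

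### 5.2 Performance Guarantees

We now drop the assumption that the market is benign. Labels may be misspecified, choices may depend on labels, and a learner may have no users. We also allow up to $b$ additional *adversarial peers*. They have no users, observe the history, and contribute arbitrary values to the trimmed mean. The learners do not know which peers these are.

**Theorem 3.** *Let $1\le b<r$ and $m\ge2b+1$. Run Algorithm 1 with the $b$-trimmed mean in any market with redundancy $r$ and at most $b$ adversarial peers. Let $\hat\theta_i^T=\sum_{t\le T}\eta_t\theta_i^t/\sum_{t\le T}\eta_t$. From any initialization, every learner $i\in[m]$ satisfies*
$$\limsup_{T\to\infty}\mathbb E\,\mathcal R(\hat\theta_i^T)\le\Big(1+\frac1p\Big)^3\frac{r}{r-b}\,\epsilon.$$
*For integer $r$, no algorithm guarantees a factor below $r/(r-b)$ against $b$ adversarial peers.*

The offline bound of [1] contains a term for the error of the initial pseudo-labels. Theorem 3 has no such term, and it requires no knowledge of user preferences.

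## 6 Discussion

The number of outliers that online probing can safely discard is set by the overlap between the platforms' user bases. The median discards more as platforms are added, whether or not this overlap grows.

**Worst-Case Markets.** The collapsing markets are constructions that depend on $p$, and their growth rates may be small. They rule out general guarantees but do not show how often collapse occurs on real data.

**Beyond a Shared Rule.** We assume that all learners probe, share their features and use the same pseudo-label function. Learner-specific rules, and a global criterion for cross-entropy loss, remain open.

## Appendix A. Convergence

**Notation.** Write $\Delta_i=\theta_i-\theta^\star$, let $\bar\Delta$ be their mean, and let $\xi=y-x^\top\theta^\star$. At a covariate $x$, put
$$v_i=x^\top\Delta_i,\qquad \bar v=x^\top\bar\Delta,\qquad w=v-\bar v\mathbf 1,\qquad \psi=y_{\rm agg}(x)-x^\top\theta^\star-\bar v.$$
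For a regular rule, $\psi=\phi(w)$. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$.

For $\rho\in[0,1]$ define
$$V_\rho=\sum_i\|\Delta_i\|^2-\rho m\|\bar\Delta\|^2.$$
It lies between $(1-\rho)\|\Delta\|^2$ and $\|\Delta\|^2$, and its gradient in $\Delta_i$ is $2(\Delta_i-\rho\bar\Delta)$. Whenever $|\psi|=O(\|w\|)$, expanding one step gives
$$\mathbb E[V_\rho^{t+1}\mid\mathcal F_t]\le V_\rho^t-2\eta_tD_\rho+C\eta_t^2\big(\epsilon+\mathbb E\|v\|^2\big),\tag{1}$$
where, with $s=v_M-\rho\bar v=w_M+(1-\rho)\bar v$,
$$D_\rho=\mathbb E[s(v_M-\xi)]+p\,\mathbb E\big[\|w\|^2-(1-\rho)m\bar v\psi\big].\tag{2}$$
The expectations on the right are conditional on $\mathcal F_t$.

**Proof of Theorem 2(a).** Take $\rho=pk/(1+pk)$ and put $a=(1-\rho)\bar v$, so that $\rho\bar v=pka$. In a benign market $\mathbb E[s\xi]=0$. Also $sv_M=s^2+pka(w_M+a)$. Hence
$$D_\rho=\mathbb E s^2+p\,\mathbb E\Big[ka^2-a\big(m\phi(w)-kq^\top w\big)+\|w\|^2\Big].$$
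The bracket is nonnegative by (S). Moreover
$$\mathbb Es^2\ge\mu\sum_i\|\Delta_i-\rho\bar\Delta\|^2\ge\mu(1-\rho)^2V_\rho.$$

We apply the Robbins–Siegmund theorem [17]: if nonnegative adapted sequences satisfy $\mathbb E[V^{t+1}\mid\mathcal F_t]\le(1+a_t)V^t+b_t-c_t$ with $\sum(a_t+b_t)<\infty$, then $V^t$ converges and $\sum c_t<\infty$ almost surely. By (1), $V_\rho^t$ converges and $\sum\eta_tV_\rho^t<\infty$. Thus $V_\rho^t\to0$. ∎

Taking $p=\rho=0$ gives the same conclusion without probing.

**Lemma 1.** *Let $k_b=mb/(m-b)$. The $b$-trimmed mean satisfies $m|\psi|\le\sqrt{k_b}\|w\|$, even if $j\le b$ arbitrary values are appended to the predictions.*

*Proof.* The retained ranks are $b+1,\dots,m+j-b$, all at most $m$. Appending values cannot increase the value at such a rank. So $\psi$ is at most the average of $w$ over the set $K$ of its $m-b$ largest entries. Now apply Cauchy–Schwarz with $\|\frac m{m-b}\Pi\mathbf 1_K\|^2=k_b$. The lower bound is symmetric. ∎

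**Proof of Theorem 1(a).** Redundancy $r$ gives $\|\Pi q\|^2\le\chi^2:=1/r-1/m$, and
$$1-k_b\chi^2=\frac{m(r-b)}{r(m-b)}.\tag{3}$$
If $b\le r$, then $k_b|q^\top w|\le\sqrt{k_b}\|w\|$. With Lemma 1, this proves (S) for $k=k_b$. The argument applies to real $r$. ∎

## Appendix B. An Escape Lemma

Consider an adapted process
$$X_{t+1}=X_t+\eta_t(U_t+\zeta_t),\qquad\|U_t\|\le C\|X_t\|,$$
in a Euclidean space. The $\zeta_t$ are bounded, centered and identically distributed, and $\zeta_t$ is independent of $\mathcal F_t$.

Let $\Psi(X)=\langle X,QX\rangle$ be a quadratic form that takes a positive value. Let $c>0$ and $\mathcal K=\{X:\Psi(X)\ge-c\|X\|^2\}$. The process *escapes* if $\|X_t\|\to\infty$ and $X_t\in\mathcal K$ for all large $t$. The drift condition we need is
$$\langle QX_t,\mathbb E[U_t\mid\mathcal F_t]\rangle\ge c\|X_t\|^2.\tag{4}$$

**Lemma 2.**

*(a) If $\zeta_t=0$ and (4) holds whenever $X_t\in\mathcal K$, then the process escapes with probability at least $1-C'\eta^2$, uniformly over initial points with $\Psi(X_1)>0$.*

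*(b) If (4) always holds and $\zeta_t$ has nonsingular covariance, then the process escapes almost surely from every initial point.*

We apply the lemma to $X=\Delta$, with forms for which every $\Delta_i$ is nonzero on $\{\Psi\ge0\}\setminus\{0\}$. After decreasing $c$, compactness gives $\min_i\|\Delta_i\|\ge c'\|\Delta\|$ on $\mathcal K$. Since $\mathbb E[xx^\top]\succ0$ in a benign market, escape then implies $\min_i\mathcal R(\theta_i^t)\to\infty$.

*Proof.* Rescale $Q$ and $c$ so that $\|Q\|\le1$. Fix a unit vector $z$ with $\Psi(z)>0$, and a sufficiently small $h>0$ depending only on $C$, $c$ and $\Psi(z)$. Once $\eta_t\le h$, cut time into shortest consecutive blocks $[t_j,t_{j+1})$ whose step sizes sum to at least $h$, and hence to at most $2h$.

For block $j$, put $Y_j=X_{t_j}$, $s_j^2=\sum\eta_t^2$ and $Z_j=\sum\eta_t\zeta_t$. Let $\nu_j$ be the largest norm of a partial sum of $Z_j$. Doob's inequality gives $\mathbb E[\nu_j^2\mid\mathcal F_{t_j}]\le C_1s_j^2$. As $\sum s_j^2<\infty$, we have $\nu_j\to0$ almost surely.

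*One block.* Within the block, $\|X_t\|\le2(\|Y_j\|+\nu_j)$. Therefore
$$\sum\eta_t\|U_t\|\le4Ch(\|Y_j\|+\nu_j),\qquad e_j:=\max_{t_j\le t\le t_{j+1}}\|X_t-Y_j\|=O(h\|Y_j\|+\nu_j).\tag{5}$$
Implied constants in this proof do not depend on $h$.

The variables $\omega_t=\langle QX_t,U_t-\mathbb E[U_t\mid\mathcal F_t]\rangle/\|X_t\|^2$, with $0/0=0$, are bounded martingale differences. Call the block *good* if $|\sum\eta_t\omega_t|\le ch/4$. By Chebyshev's inequality, it is bad with conditional probability at most $C_2s_j^2$.

If (4) holds throughout the block, then
$$\langle QY_j,U_t\rangle\ge(c+\omega_t)\|Y_j\|^2-O(e_j\|Y_j\|+e_j^2).$$
Summing and expanding $\Psi$ about $Y_j$ gives, on a good block,
$$\begin{aligned}\Psi(Y_{j+1})-\Psi(Y_j)&\ge\tfrac32ch\|Y_j\|^2-O\big(h^2\|Y_j\|^2+\nu_j\|Y_j\|+\nu_j^2\big)\\&\ge ch\|Y_j\|^2-C_3\nu_j^2.\end{aligned}\tag{6}$$
By (5), $\Psi(Y_j)\to\infty$ implies escape.

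*Part (a).* We may assume $\eta\le h$, by enlarging $C'$. If $\Psi(Y_j)>0$, then (5) keeps the block inside $\mathcal K$. If the block is also good, (6) gives $\Psi(Y_{j+1})\ge(1+ch)\Psi(Y_j)$. All blocks are good with probability at least $1-C_2\sum_t\eta_t^2$.

*Part (b).* Since $\gamma<1$, we have $t_{j+1}/t_j\to1$ and $s_j^2\sim h\eta_{t_j}$. So $s_{j+1}/s_j\to1$, and $s_l\le2s_j$ for all $l\ge j$ once $j$ is large. In Steps 1 and 2, $j$ is large and probabilities are conditional on $\mathcal F_{t_j}$.

**Step 1.** *For some constant $K_0$, if $\Psi(Y_j)\ge K_0s_j^2$ then escape has probability at least $1/2$.*

Let $g=1+ch/2$. Consider the event that every block $l\ge j$ is good and has $C_3\nu_l^2\le\frac{ch}2K_0s_j^2g^{l-j}$. By Markov's inequality and a union bound, it has probability at least $1/2$ when $K_0$ and $j$ are large. On this event, (6) gives $\Psi(Y_l)\ge K_0s_j^2g^{l-j}$ by induction.

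**Step 2.** *For each $K$, if $\Psi(Y_j)\ge-Ks_j^2$ then $\Psi(Y_{j+1})\ge K_0s_{j+1}^2$ with probability at least some $p_K>0$.*

Choose $R$ large in terms of $K$. If $\|Y_j\|\ge Rs_j$, the claim follows from (6). Indeed, with probability at least $1/2$ the block is good and $\nu_j^2\le4C_1s_j^2$.

Suppose instead that $\|Y_j\|<Rs_j$. By the functional central limit theorem, the partial sums of $Z_j/s_j$ converge to a nondegenerate Brownian motion on $[0,1]$. For any fixed $\Lambda$, the event
$$\|Z_j-\Lambda s_jz\|<s_j,\qquad\nu_j<(\Lambda+1)s_j$$
therefore has probability bounded away from zero. On this event, (5) gives $\|Y_{j+1}-\Lambda s_jz\|\le5Ch\Lambda s_j$ for large $\Lambda$. Since $h$ is small, $\Psi(Y_{j+1})\ge\Lambda^2s_j^2\Psi(z)/2$, which suffices for large $\Lambda$.

**Step 3.** *Almost surely, $\liminf_j\Psi(Y_j)_-/s_j^2<\infty$, where the subscript denotes the negative part.*

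By Borel–Cantelli, all late blocks are good. For these, (6) gives $\Psi(Y_{j+1})_-\le(1-ch)\Psi(Y_j)_-+C_3\nu_j^2$. Hence
$$\Psi(Y_j)_-\le o(s_j^2)+C_3\sum_{l<j}(1-ch)^{j-1-l}\nu_l^2.$$
The expectation of the sum is at most a constant times $s_j^2$, so Fatou's lemma proves the claim.

Together the three steps give $\limsup_j\Pr(\text{escape}\mid\mathcal F_{t_j})>0$ almost surely. By Lévy's zero–one law, these probabilities converge to the indicator of escape. ∎

## Appendix C. Proof of Theorem 1(b)

**The market.** Here $b\ge r+1$, so $m\ge2r+3$. Coordinates are indexed by the $r$-subsets $S\subset[m]$, which we call topics. The members of $S$ are its owners. Write $S\sim T$ if $|S\cup T|=r+1$, and put
$$n=m-r-1,\qquad L=2\Big(m-1+\frac1p\Big),\qquad\rho=\frac{pr}{1+pr}.$$
For a small $\delta>0$, the users are as follows.

| Indexed by | Covariate | Unnormalized mass | Selects uniformly from |
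|---|---|---|---|
| each $S$ | $e_S$ | $1$ | $S$ |
| each ordered pair $S\sim T$ | $Le_S+e_T$ | $\delta/2$ | $S$ |
| each unordered pair $S\sim T$ | $e_S-e_T$ | $\delta n$ | $[m]\setminus(S\cup T)$ |

Labels are $y=x^\top\theta^\star+\xi$, where $\xi$ is independent, bounded and centered, with any variance $\epsilon>0$. Normalizing the masses multiplies the drift by a positive constant, so we omit that factor.

Since $n\ge r$, the market has redundancy $r$. Every topic not owned by $i$ is adjacent to one that is, so the covariates seen by learner $i$ span the space. Hence $H_i=\int q_i\,xx^\top\succ0$, and the market is benign.

Write
$$H_i=\frac1r\sum_{S\ni i}e_Se_S^\top+\delta N_i,\qquad\Sigma=\sum_iH_i=I+\delta N.$$
For $i\notin S$ and $T\sim S$, the table gives
$$(N_i)_{SS}=rn+\tfrac12,\qquad(N_i)_{ST}=\begin{cases}L/(2r)&i\in T,\\-1&i\notin T,\end{cases}\qquad N_{ST}=L-n.\tag{7}$$
Entries between distinct nonadjacent topics vanish.

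**The drift.** Let $u_S$ be the average of $\Delta_{iS}$ over $i\notin S$, and define
$$f_{iS}=\Delta_{iS}-\rho u_S\quad(i\in S),\qquad g_{iS}=\Delta_{iS}-u_S\quad(i\notin S).$$
The triple $(u,f,g)$ determines $\Delta$. Implied constants below depend only on $m,r,p$.

At every covariate, at least $m-r-1\ge m-b$ learners own none of the topics involved. Their errors are $x^\top u+O(\|g\|)$. So every $b$-robust rule satisfies
$$y_{\rm agg}(x)-x^\top\theta^\star=x^\top u+O(\|g\|).$$
This is the only property of the rule that we use.

Let a dot denote the conditional mean of an increment divided by $\eta_t$. Then
$$\dot\Delta_i=-H_i\Delta_i-p\Sigma(\Delta_i-u)+\omega,$$
where $\omega=O(\|g\|)$ is the same vector for all $i$. For $i\notin S$, this reads
$$\dot\Delta_{iS}=-pg_{iS}+\omega_S-\delta\big[N_i\Delta_i+pN(\Delta_i-u)\big]_S.$$

Evaluate the bracket at $f=g=0$ using (7). If $T\sim S$ and $i\notin T$, the coefficient of $u_T$ is $-1$. If $T\sim S$ and $i\in T$, then since $p(1-\rho)=\rho/r$, the coefficient is
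$$\frac{\rho L}{2r}-p(1-\rho)(L-n)=\frac\rho r\Big(n-\frac L2\Big)=-1.$$
The bracket is thus independent of $i$. It equals $-(Ju)_S$, where $J=\mathsf A-(rn+\frac12)I$ and $\mathsf A$ is the adjacency matrix of the relation $\sim$.

This relation defines the Johnson graph, whose eigenvalues are $(r-j)(m-r-j)-j$ for $0\le j\le r$. The largest is simple and has a constant eigenvector. So $J$ equals $r-\frac12$ on constant vectors and is at most $r-m-\frac12$ on their orthogonal complement.

For $i\in S$, we have $\dot\Delta_{iS}=-(p+1/r)f_{iS}+\omega_S+O(\delta\|\Delta\|)$. Collecting terms,
$$\begin{aligned}
\dot u&=\delta Ju+O(\|g\|+\delta\|f\|),\\
\dot f&=-(p+1/r)f+O(\|g\|+\delta\|f\|+\delta\|u\|),\\
\dot g&=-pg+O(\delta\|f\|+\delta\|g\|).
\end{aligned}$$
Both $\omega$ and $\delta Ju$ cancel in the last line, because they are common to all non-owners.

**An increasing quadratic form.** Split $u=u_\parallel+u_\perp$, where $u_\parallel$ is the projection onto constant vectors, and set
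$$\Psi=\|u_\parallel\|^2-\|u_\perp\|^2-\|f\|^2-\delta^{-3/2}\|g\|^2.$$
Put $\mathsf u=\delta^{1/2}\|u\|$, $\mathsf f=\|f\|$ and $\mathsf g=\delta^{-3/4}\|g\|$. The drift equations give
$$\tfrac12\langle\nabla\Psi,\dot\Delta\rangle\ge\tfrac12\mathsf u^2+p\mathsf f^2+p\mathsf g^2-O\big(\delta^{1/4}\mathsf u\mathsf g+\delta^{1/2}\mathsf u\mathsf f+\delta^{1/4}\mathsf f\mathsf g+\delta\mathsf f^2+\delta\mathsf g^2\big).$$
For small $\delta$, this proves (4) at every state and for every $b$-robust rule.

The label noise enters through $\zeta_t=(\mathbf 1\{M_t=i\}\xi_tx_t)_i$. Its covariance is proportional to $\operatorname{diag}(H_1,\dots,H_m)\succ0$. The rest of the update is $O(\|\Delta\|)$. So Lemma 2(b) applies.

It remains to check that no $\Delta_i$ vanishes on $\{\Psi\ge0\}\setminus\{0\}$. On that set $u_\parallel\ne0$, $\|u\|\le\sqrt2\|u_\parallel\|$ and $\|g\|\le\delta^{3/4}\|u_\parallel\|$. If $\Delta_i=0$, then $u_S=-g_{iS}$ whenever $i\notin S$. Learner $i$ owns a fraction $r/m$ of the topics, so
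$$\|u_\parallel\|\le\sqrt{r/m}\,\|u\|+\|g\|\le\big(\sqrt{2r/m}+\delta^{3/4}\big)\|u_\parallel\|.$$
This is impossible for small $\delta$.

Finally, let $r=1$. Replace each user type in the third row by $n$ types with covariates $j(e_S-e_T)$ and masses $\delta/j^2$, for $j=1,\dots,n$. Assign one to each learner outside $S\cup T$. The matrices $H_i$ are unchanged, and selection is now a deterministic function $\pi(x)$. ∎

**Remark 1 (Densities and ridge terms).** Inequality (4) survives any perturbation of the drift by a sufficiently small multiple of $\|\Delta\|$. We may therefore replace each covariate by a narrow continuous bump and give $\xi$ a continuous density, as assumed in [1]. Any fixed ridge term can be absorbed in the same way, by taking $\theta^\star=0$ and scaling up the covariates.

**Remark 2 (Logistic loss).** Suppose labels follow a logistic model with link $\sigma$, learners use logistic loss, and a $b$-robust rule acts on logits to produce soft pseudo-labels. Divide each mass in the table by $\sigma'(x^\top\theta^\star)$. The drift is then the one above up to $O(\|\Delta\|^2)$, so (4) holds on a ball around $0$.

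Starting at any time, consider the process modified to have $U_t=QX_t$ outside the ball. It escapes almost surely by Lemma 2(b), and it agrees with the original until the first exit. So the original iterates lie outside the ball infinitely often, and almost surely fail to converge to $\theta^\star$.

## Appendix D. Necessity of the Criterion

A regular $\phi$ is Lipschitz. It is therefore differentiable almost everywhere, and its gradient is a probability vector. Define
$$F_i(v,q)=q_iv_i+p(v_i-\phi(v)).$$
In a noiseless market, $\dot\Delta_i=-\mathbb E[F_i\,x]$. For $w\perp\mathbf 1$ and $q\in\mathcal Q$, let
$$\begin{aligned}a_0(w,q)&=-\mathbf 1^\top F(\mathbf 1+w,q)=pm\phi(w)-1-q^\top w,\\ a_1(w,q)&=-w^\top F(\mathbf 1+w,q)=-q^\top w-\textstyle\sum_iq_iw_i^2-p\|w\|^2.\end{aligned}$$

Call $(w,q)$ *admissible* if $\phi$ is differentiable at $w$, the numbers $|1+w_i|$ are distinct, and $|1+w_i|<|1+w_j|$ implies $q_i\ge q_j$.

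**Lemma 3.** *Suppose a finitely supported distribution on admissible pairs has $\mathbb Ea_0>0$ and $\mathbb Ea_1>0$. Then $\phi$ collapses in a noiseless benign market of dimension $m$, whose covariates are indexed by admissible pairs $(w,q)$ and have shares $q$. The collapse persists under any selection rule that produces these shares whenever the learners' losses are ordered like the numbers $|1+w_i|$.*

*Proof.* We construct an exponentially growing solution of the mean dynamics, and then show that it attracts nearby directions.

**Step 1: the distribution.** Add, with small mass, $m$ admissible pairs that have $q_1>0$ and whose vectors $w$ affinely span $\mathbf 1^\perp$. Perturb so that no two of the vectors $w$ in use are permutations of each other. Both expectations stay positive.

As $\|w\|\to\infty$, we have $a_0=O(\|w\|)$ and $a_1\le\|w\|-p\|w\|^2$. Adding one pair with large $\|w\|$ and suitable mass therefore makes $\mathbb Ea_1=0$ while keeping $\mathbb Ea_0>0$. Average over simultaneous permutations of $w$ and $q$, and call the resulting distribution $\nu_0$. Under it, $q$ is a function of $w$, $\mathbb Ew=0$, and $\mathbb E[ww^\top]=\varsigma\Pi$ for some $\varsigma>0$.

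Slightly reducing the mass of the last orbit gives distributions $\nu\to\nu_0$ with the same support, for which
$$\delta:=\frac{m\,\mathbb E_\nu a_1}{(m-1)\,\mathbb E_\nu a_0}$$
is positive and tends to zero.

**Step 2: a growing ray.** Draw $(w,q)\sim\nu$ and let $x=(\sqrt\delta,w)\in\mathbb R\times\mathbf 1^\perp$. The spanning pairs make this market benign. Write $\Delta_i=(\alpha_i/\sqrt\delta,\beta_i)$, so that $v_i=\alpha_i+\beta_i^\top w$ and
$$\dot\alpha_i=-\delta\,\mathbb EF_i,\qquad\dot\beta_i=-\mathbb E[F_iw].$$

Let $X_*$ be the state with $\alpha_i=1$ and $\beta_i=\Pi e_i$, at which $v=\mathbf 1+w$. By symmetry, $-\mathbb EF=(\mathbb Ea_0/m)\mathbf 1$ and $-\mathbb E[Fw^\top]=(\mathbb Ea_1/(m-1))\Pi$. The drift at $X_*$ is therefore $\lambda X_*$, where $\lambda=\delta\,\mathbb Ea_0/m>0$.

The drift is odd, homogeneous of degree one, and differentiable at $X_*$. Its Jacobian there is $\operatorname{diag}(\delta I,I)A(\nu)$, with $A(\nu)$ continuous in $\nu$. By homogeneity, $X_*$ is an eigenvector of the Jacobian with eigenvalue $\lambda$.

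**Step 3: for small $\delta$, all other eigenvalues have negative real part.** We study $A=A(\nu_0)$. Let $\mathcal V=\mathcal V_0\oplus\mathcal V_1\subset L^2(\nu_0)$, where $\mathcal V_0$ consists of the constants and $\mathcal V_1$ of the linear functions of $w$. These are inequivalent irreducible representations of the symmetric group, also over $\mathbb C$.

Let $H_i$ and $W_i$ be the operators on $\mathcal V$ that multiply by $q_i$ and by $\partial_i\phi(w)$, respectively, and then project onto $\mathcal V$. Then $H_i\succ0$, $W_i\succeq0$ and $\sum_iW_i=I$. Identifying $(\alpha_i,\beta_i)$ with $u_i\in\mathcal V$, we have
$$(Au)_i=-N\Big[(H_i+p)u_i-p\sum_jW_ju_j\Big],$$
where $N$ acts as $1$ on $\mathcal V_0$ and as $\varsigma$ on $\mathcal V_1$. Write $A_{00},A_{01},A_{10},A_{11}$ for the corresponding blocks.

*The eigenvalues of $A_{11}$ have negative real part.* Suppose $A_{11}u=\varsigma zu$ with $u\ne0$ and $\operatorname{Re}z\ge0$. Use primes for compressions to $\mathcal V_1$. Then $(z+p+H_i')u_i=py$, where $y=\sum_jW_j'u_j$ must be nonzero. So the operator
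$$p\sum_jW_j'(z+p+H_j')^{-1}$$
fixes $y$. It commutes with permutations, so by Schur's lemma it is the identity. But $\|p(z+p+H_j')^{-1}\|<1$, so its trace has modulus less than $\sum_j\operatorname{tr}W_j'=\dim\mathcal V_1$. This is a contradiction.

*The Schur complement has exactly one nonnegative eigenvalue.* The matrix $B=A_{00}-A_{01}A_{11}^{-1}A_{10}$ commutes with permutations. It thus has a real eigenvalue $s_0$ on $\mathbf 1$ and a real eigenvalue $s_1$ on $\mathbf 1^\perp$. By homogeneity and Step 1, $AX_*=((\mathbb Ea_0/m)\mathbf 1,0)$. So $s_0=\mathbb Ea_0/m>0$.

Let $E$ be the projection onto $\mathcal V_0$. For $s\ge0$ put
$$\Gamma(s)=p\sum_jW_j(sE+p+H_j)^{-1}.$$
It acts by scalars $g_0(s)$ on $\mathcal V_0$ and $g_1(s)$ on $\mathcal V_1$. If $B\alpha=s\alpha$ with $\alpha\ne0$, then $u=(\alpha,-A_{11}^{-1}A_{10}\alpha)$ satisfies $(sE+p+H_i)u_i=py$, where $y=\sum_jW_ju_j\ne0$. Hence $\Gamma(s)y=y$. The map $\alpha\mapsto y$ commutes with permutations. It follows that $g_0(s_0)=1$, and that $g_1(s_1)=1$ if $s_1\ge0$.

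Suppose $s_1\ge0$. Since $H_j\succeq0$,
$$g_0(s_1)+m-1=\operatorname{tr}\Gamma(s_1)\le p\operatorname{tr}(s_1E+p)^{-1}=\frac p{p+s_1}+m-1.$$
On the other hand, the Sherman–Morrison formula gives $g_0(s)=g_0(0)/(1+s\kappa)$. Here $\kappa=\langle1,(p+H_j)^{-1}1\rangle\in(0,1/p]$ does not depend on $j$. Therefore
$$g_0(s_1)=\frac{1+s_0\kappa}{1+s_1\kappa}>\frac p{p+s_1},$$
a contradiction. So $s_1<0$.

Now let $\delta\to0$. All but $m$ eigenvalues of the Jacobian converge to those of $A_{11}$. Also
$$\delta^{-m}\det\big(\operatorname{diag}(\delta I,I)A(\nu)-\delta sI\big)\to\det A_{11}\,\det(B-sI)$$
locally uniformly in $s$. The remaining $m$ eigenvalues, divided by $\delta$, thus converge to those of $B$. This proves Step 3.

**Step 4: collapse.** Fix a small $\delta$ and write $X=aX_*+Y$, with $Y$ in the stable subspace of the Jacobian $\mathsf J$. Choose an inner product on that subspace for which $\langle Y,\mathsf JY\rangle\le0$. Let $\Psi=\varepsilon^2a^2-\|Y\|^2$.

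On the cone $\|Y\|\le2\varepsilon|a|$, homogeneity and differentiability show that the drift is $\lambda aX_*+\mathsf JY+o(\varepsilon)|a|$. Hence
$$\tfrac12\langle\nabla\Psi,\dot X\rangle\ge\big(\lambda\varepsilon^2-o(\varepsilon^2)\big)a^2.$$
For small $\varepsilon$, every $\Delta_i$ is nonzero on this cone away from the origin, and the losses are ordered as they are at $X_*$. The cone contains $\mathcal K$ for small $c$. Lemma 2(a) completes the proof. ∎

**Proof of Theorem 2(b).** For $z\perp\mathbf 1$ and $q\in\mathcal Q$, let
$$\tilde a_0=m\phi(z)-1,\qquad\tilde a_1=-q^\top z-\|z\|^2.$$
Optimizing over the scale and sign of $z$ shows that (S) holds for $k$ exactly when $\tilde a_0+k\tilde a_1\le0$ for all $(z,q)$.

Suppose no convex combination of the points $(\tilde a_0,\tilde a_1)$ has both coordinates positive. Separation gives $\lambda_0,\lambda_1\ge0$, not both zero, with $\lambda_0\tilde a_0+\lambda_1\tilde a_1\le0$ throughout. There are three cases.

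- If both are positive, (S) holds with $k=\lambda_1/\lambda_0$.
- If $\lambda_1=0$, then $\phi$ vanishes on $\mathbf 1^\perp$, and (S) holds with $k=1$.
- If $\lambda_0=0$, then every $q$ is uniform, and (S) holds with $k=m^2$.

So when (S) fails, some finitely supported distribution has $\mathbb E\tilde a_0>0$ and $\mathbb E\tilde a_1>0$. Perturb each $z$ to a point of differentiability with distinct coordinates. Rearrange each $q$ in the order opposite to $z$, which can only increase $\tilde a_1$. For large $p$, the pairs $(z/p,q)$ are admissible, with $a_0=\tilde a_0+O(1/p)$ and $pa_1=\tilde a_1+O(1/p)$. Lemma 3 applies. ∎

**Proof of Corollary 1.** *Part (ii).* Convergence was proved in Appendix A. Let $r<b$, and choose $q$ supported on $[b]$ with $1/r\ge q_1\ge\dots\ge q_b$ and $q_1>q_b$. Set $v_i=p/(p+q_i)$. The last $m-b$ entries equal $1$, so $\phi(v)=1$ and $F(v,q)=0$.

Adjust $v_1$ and $v_b$ so that $F_1=\varepsilon$ and $F_b=-\varepsilon-\varepsilon^2$. This leaves $\phi(v)=1$. For small $\varepsilon>0$,
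$$\mathbf 1^\top F=-\varepsilon^2<0,\qquad(\Pi v)^\top F=\varepsilon(v_1-v_b)+O(\varepsilon^2)<0.$$
Rescale $v$ to have mean $1$, perturb it to make the pair admissible, and apply Lemma 3.

*Part (i).* For $m=2$ the median is the mean, which satisfies (S). For $m=3,4$ it is the $1$-trimmed mean, and Theorem 1(a) applies with $r=1$.

For $m\ge5$ the median is $2$-robust. Use the preceding construction with $b=2$ and $\mathcal Q=\{e_1,\dots,e_m\}$, and define $\pi(x)$ by $q(x)=e_{\pi(x)}$. By admissibility, $\pi(x)$ is also the best learner throughout the cone. So the collapse holds for every $\tau$, and the market is benign because $\tau>0$.

*Part (iii).* Put $\sigma=1-\tau$. The shares lie in the convex hull of $\mathcal Q=\{\frac\tau m\mathbf 1+\sigma e_j:j\in[m]\}$, and (S) is unchanged by taking convex hulls. As in Lemma 1, for some set $K$ of size $m-b$,
$$m\phi(w)-k\sigma w_j\le\Big\langle\Pi\Big(\frac m{m-b}\mathbf 1_K-k\sigma e_j\Big),w\Big\rangle.$$
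The squared norm of the vector on the right is largest when $j\notin K$, where it equals
$$k_b+2k\sigma+k^2\sigma^2\frac{m-1}m.$$
Equality holds when $w$ is this vector, since it is constant on $K$. So (S) holds exactly when this quantity is at most $4k$ for some $k>0$. That is equivalent to $\sigma\big(1+\sqrt{b(m-1)/(m-b)}\big)\le2$.

If this fails, the market from Theorem 2(b) gives the larger share to the best learner throughout the cone. By Lemma 3, it also collapses under the rule of [2]. ∎

## Appendix E. Proof of Theorem 3

**Upper bound.** Use the notation of Appendix A, with $k=k_b$. Conditionally on $\mathcal F_t$, put
$$A^2=\mathbb E\bar v^2,\qquad W^2=\mathbb E\|w\|^2,\qquad G^2=\chi^2A^2+\epsilon/r.$$
Optimality of $\theta^\star$ gives $\mathbb E[\bar v\xi]=0$.

Let $g_i(x)=\mathbb E[\mathbf 1\{M=i\}(\bar v-\xi)\mid x]$. Cauchy–Schwarz and $q_i\le1/r$ give $\mathbb E\|g\|^2\le(A^2+\epsilon)/r$. Also $\mathbf 1^\top g=\bar v-\mathbb E[\xi\mid x]$ has second moment at least $A^2$. Hence $\mathbb E\|\Pi g\|^2\le G^2$, and
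$$\mathbb E[s(\bar v-\xi)]=(1-\rho)A^2+\mathbb E[w^\top g]\ge(1-\rho)A^2-GW.$$

We have $s(v_M-\xi)=s^2-(1-\rho)s\xi+\rho s(\bar v-\xi)$. So (2) and Lemma 1 give
$$D_\rho\ge\rho(1-\rho)A^2+pW^2-\big(\rho G+p(1-\rho)\sqrt kA\big)W-\frac{(1-\rho)^2\epsilon}4.$$
For $\rho=pk/(1+pk)$, minimize over $W$ and use $(kG+\sqrt kA)^2\le2k^2G^2+2kA^2$. For $\rho=1$, use $GW\le pW^2/2+G^2/(2p)$. This yields
$$D_\rho\ge\frac{(1-\rho)^2pk}2\Big[(1-k\chi^2)A^2-\frac{k\epsilon}r-\frac\epsilon{2pk}\Big],\qquad D_1\ge\frac p2\Big[W^2-\frac{G^2}{p^2}\Big].\tag{8}$$

Let $\langle\cdot\rangle$ denote the $\eta_t$-weighted average of expectations over $t\le T$. Summing (1) and using $\eta_t\to0$ and $\sum\eta_t=\infty$, both $\langle D_\rho\rangle$ and $\langle D_1\rangle$ are at most $o(1)(1+\langle A^2+W^2\rangle)$. By (3) and (8), $\langle A^2+W^2\rangle$ is therefore bounded. Using $k\ge b$, we then obtain
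$$\epsilon+\langle A^2\rangle\le\Big(1+\frac1{2pb}\Big)\frac{r\epsilon}{r-b}+o(1),\qquad\langle W^2\rangle\le\frac{\epsilon+\langle A^2\rangle}{rp^2}+o(1).$$
Finally, $\sqrt{\mathcal R(\theta_i)}\le\sqrt{\epsilon+A^2}+W$. Minkowski's inequality and convexity of $\mathcal R$ give the stated bound.

**Lower bound.** Let $x\equiv1$. Among the $m+b$ platforms, fix disjoint groups $B_+,B_-,B_0$ of sizes $b,b,r-b$. In market $\pm$, users select uniformly from $B_\pm\cup B_0$. Those who select $B_\pm$ have label $\pm1$, and the rest have label $0$.

The adversaries in market $\pm$ are $B_\mp$. Whenever the $j$th member of $B_\pm$ receives a user, the $j$th adversary follows the algorithm as if it had received one with label $\mp1$.

The output $\hat\theta$ of a learner in $B_0$ has the same law in both markets. The optima are $\pm b/r$, and $\epsilon=\frac br(1-\frac br)$ in both. Averaged over the two markets, the expected risk of $\hat\theta$ is
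$$\epsilon+\frac{b^2}{r^2}+\mathbb E\hat\theta^2\ge\frac br=\frac r{r-b}\,\epsilon.$$
It is therefore at least this large in one of them. ∎
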